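\documentclass[pra,twocolumn,aps,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\op}[1]{|#1\rangle\langle #1|}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Exact state preparation with extendible channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The resource theory of unextendibility replaces local operations and one-way classical communication by the larger class of $k$-extendible channels. It has mostly served to limit how much entanglement can be distilled. We ask the opposite question: which finite-dimensional states can these channels prepare, without error, from pure entanglement? For pure targets the larger class gains nothing. Nielsen's majorization criterion holds for every $k\geq2$, and so do its probabilistic versions when the sender learns the outcome. For arbitrary targets, we prove that the asymptotic exact entanglement cost under two-extendible channels equals the max-unextendible entanglement, a semidefinite program on a single copy of the state. The hierarchy of costs has exactly one further level: the cost is the same for all $k\geq3$, and it vanishes if and only if the target is three-extendible. These cost theorems also govern the exact parallel simulation of quantum channels, and for $k=2$ they give closed formulas for the qubit depolarizing and erasure channels.
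\end{abstract}

\maketitle

\textit{Introduction}---Two distant laboratories that share pure entanglement can spend it to prepare other states or to simulate a communication line. How much they need depends on which operations are free. Under local operations and classical communication (LOCC), exact conversion between pure states is decided by majorization \cite{Nie99,Vid99,JP99}. The exact cost of a mixed state is the regularized logarithm of its Schmidt number \cite{TH00}, which is difficult to evaluate. It is therefore useful to study larger classes of operations that have a semidefinite description.

The best studied class consists of the channels that completely preserve positivity of the partial transpose (PPT). These channels can violate majorization \cite{Ish04,MW08}. Their exact entanglement cost was investigated in \cite{APE03,WW20}. The semidefinite quantity that controls the one-shot cost turned out not to be additive, and \cite{LMR25} computes the asymptotic cost from a convergent hierarchy of programs.

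Kaur, Das, Wilde, and Winter introduced another class, the $k$-extendible channels \cite{KDWW19,KDWW21}, which relax one-way LOCC (1W-LOCC). They used them to bound entanglement distillation and quantum communication. Wang, Wang, and Wilde then found a family of monotones for two-extendible channels, called unextendible entanglement \cite{WWW24}, which was extended to channels in \cite{SW24}. On pure states the R\'enyi members of this family give the R\'enyi entropies of entanglement. Monotonicity of these entropies is strictly weaker than majorization, as catalysis shows \cite{JP99b}. The results of \cite{WWW24} also imply that the max-unextendible entanglement $E^u_{\max}$ is a lower bound on the exact cost. We know of no earlier protocol that attains this bound for general mixed states.

In this paper we study what $k$-extendible channels can prepare exactly from pure entanglement. We first show that two-extendibility alone forces majorization. The corresponding statement for separable operations is due to Gheorghiu and Griffiths \cite{GG08}, but two-extendible channels, unlike separable ones, can create entanglement. We then show that $E^u_{\max}$ is the exact cost of every state for $k=2$, which gives this measure an operational meaning. Finally, we show that the cost can increase from $k=2$ to $k=3$, and that it never increases again. For $k\geq3$ we determine when the cost vanishes and give a semidefinite lower bound, but we do not obtain a single-letter formula.

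All systems are finite dimensional, and logarithms are to base two. Complete proofs are in the appendices.

\textit{Extendible channels}---Let $B_1,\dots,B_k$ be copies of Bob's system $B$. For an operator $X$ on $AB_1\cdots B_k$, write $[X]_h$ for its marginal on $AB_h$, viewed as an operator on $AB$. A state $\sigma_{AB}$ is $k$-extendible if some state $\omega$ has $[\omega]_h=\sigma$ for all $h$. A channel $\mc K_{AB\to A'B'}$ is $k$-extendible if there is a channel $\mc M$ from $AB_1\cdots B_k$ to $A'B'_1\cdots B'_k$ such that
\begin{equation}\label{eq:ext}
[\mc M(Y)]_h=\mc K([Y]_h)\quad\text{for all $Y$ and all $h$.}
\end{equation}
The definition in \cite{KDWW19} asks for \eqref{eq:ext} with $h=1$, together with covariance of $\mc M$ under permutations of the Bobs. The two versions are equivalent. Covariance gives the other values of $h$, and averaging over permutations makes $\mc M$ covariant while preserving \eqref{eq:ext}.

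Every 1W-LOCC channel from Alice to Bob is $k$-extendible \cite{KDWW19}. The class is closed under composition and tensor products. It shrinks as $k$ grows, since one can fix the input of a Bob and discard his output.

We write $\Phi^d$ for the maximally entangled state of Schmidt rank $d$, and $\pi$ for a maximally mixed state.

\textit{Pure target states}---For a pure state $\psi_{AB}$, let $T_r(\psi)$ be the sum of all but the $r$ largest eigenvalues of $\psi_B$.

\begin{theorem}\label{thm:pure}
Let $k\geq2$, let $\psi_{AB}$ and $\phi^1_{A'B'},\dots,\phi^J_{A'B'}$ be pure states, and let $p_j>0$ with $\sum_jp_j\leq1$. There is a $k$-extendible channel $\mc K_{AB\to CA'B'}$, with the outcome register $C$ held by Alice, such that
\begin{equation}\label{eq:ensemble}
\bra{j}_C\,\mc K(\psi)\,\ket{j}_C=p_j\phi^j\qquad(j=1,\dots,J)
\end{equation}
if and only if
\begin{equation}\label{eq:major}
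\sum_jp_jT_r(\phi^j)\leq T_r(\psi)\quad\text{for all }r\geq1.
\end{equation}
\end{theorem}

Condition \eqref{eq:major} is the LOCC criterion of Jonathan and Plenio \cite{JP99}. With a single target $\phi$ and $p_1=1$, it is Nielsen's criterion \cite{Nie99}. With a single target and $p_1$ free, it gives Vidal's optimal success probability \cite{Vid99}. Thus the first level of the hierarchy already decides all of these problems.

It is essential that Alice holds $C$. An ebit whose second half is erased with probability $1/2$ is two-extendible \cite{KDWW19}. So for $k=2$, an ebit heralded only at Bob's side can be made from nothing.

\textit{Exact entanglement cost}---For a state $\sigma_{AB}$, let $d_k(\sigma)$ be the least $d$ such that $\mc K(\Phi^d)=\sigma$ for some $k$-extendible channel $\mc K$. Teleportation shows that $d_k(\sigma)\leq|B|$. Since $d_k$ is submultiplicative, the exact entanglement cost
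\begin{equation}
C_k(\sigma)\coloneqq\lim_{n\to\infty}\frac1n\log d_k(\sigma^{\otimes n})
\end{equation}
exists. It is nondecreasing in $k$.

The max-unextendible entanglement \cite{WWW24} is $E^u_{\max}(\sigma)\coloneqq\log\lambda(\sigma)$, where
\begin{equation}\label{eq:lambda}
\lambda(\sigma)^{-2}\coloneqq\max\{s:\alpha\geq0,\ [\alpha]_1=\sigma,\ [\alpha]_2\geq s\sigma\}
\end{equation}
and $\alpha$ acts on $AB_1B_2$. The right-hand side is the largest weight with which $\sigma$ can occur in a second Bob's marginal when the first Bob's marginal is $\sigma$.

\begin{theorem}\label{thm:two}
For every state $\sigma_{AB}$ and every $n\geq1$,
\begin{equation}\label{eq:two}
\lambda(\sigma)^n\leq d_2(\sigma^{\otimes n})\leq 11\,n\,|B|\,\lambda(\sigma)^n.
\end{equation}
In particular, $C_2(\sigma)=E^u_{\max}(\sigma)$.
\end{theorem}

The new part is the upper bound. An extension channel must act on superpositions of the two ways of placing $\Phi^d$, on $AB_1$ or on $AB_2$. The cross term has to be mapped to an operator of suitably small norm whose two marginals are both $\sigma^{\otimes n}$. Such an operator need not be positive; Hermitian ones were studied under the name of virtual extensions in \cite{Yao25}. The program \eqref{eq:lambda} supplies an operator of the right norm with only one correct marginal. We obtain both marginals from an alternating sum of $O(n)$ tensor powers, in which the unwanted terms cancel exactly. The sum has the form of the two-dimensional combination formula for sparse grids \cite{Smo63,GSZ92}.

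\textit{Three or more extensions}---For positive semidefinite $\alpha$ and $\beta$, define
\begin{equation}
\sD(\alpha,\beta)\coloneqq\left\{X:\begin{pmatrix}\alpha&X\\X^\dagger&\beta\end{pmatrix}\geq0\right\}.
\end{equation}
Let $\mu(\sigma)$ be the largest real $s$ for which there are states $\alpha,\beta$ and an operator $X\in\sD(\alpha,\beta)$ on $AB_1B_2B_3$ with
\begin{equation}\label{eq:mu}
[\alpha]_1=\sigma,\qquad[\beta]_2=\sigma,\qquad[X]_3=s\sigma.
\end{equation}
This is again a semidefinite program.

\begin{theorem}\label{thm:three}
For every state $\sigma_{AB}$ and every $k\geq3$,
\begin{equation}\label{eq:three}
d_3(\sigma)\leq d_k(\sigma)\leq4k^3d_3(\sigma).
\end{equation}
Hence $C_k(\sigma)=C_3(\sigma)$. Moreover,
\begin{equation}\label{eq:lower3}
C_3(\sigma)\geq-\tfrac12\log\mu(\sigma),
\end{equation}
and $C_3(\sigma)=0$ if and only if $\sigma$ is three-extendible.
\end{theorem}

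The number three has a simple origin. A cross term between two placements of $\Phi^d$ involves two Bobs, and \eqref{eq:ext} inspects one Bob at a time. No marginal constraint on a cross term therefore involves more than three of them.

The factor in \eqref{eq:three} does not depend on the dimension. A $k$-extendible channel can thus prepare any three-extendible state from $3\log k+2$ ebits, however large that state is. A factor at least linear in $k$ is unavoidable (Appendix~\ref{app:three}).

The erased ebit shows both sides of Theorem~\ref{thm:three}. In any extension, at most one Bob can hold an unerased qubit, so the state is $k$-extendible exactly when the erasure probability satisfies $p\geq1-1/k$. For $1/2\leq p<2/3$ we get $C_2=0<C_3$. For $2/3\leq p<1$ we get $C_k=0$ for every $k$, although $n$ copies have Schmidt number $2^n$ and cost $n$ ebits under LOCC. In this range the limits $n\to\infty$ and $k\to\infty$ must be treated with care: $k$ has to grow exponentially with $n$ before any positive cost per copy appears.

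\textit{Simulating noisy devices}---Let $\mc N_{A\to B}$ be a channel. Let $d_k(\mc N)$ be the least $d$ such that $\mc S(\,\cdot\otimes\Phi^d)=\mc N$ for some $k$-extendible channel $\mc S$, where Alice holds $A$ and her half of $\Phi^d$, and Bob receives the output. The cost of exact parallel simulation is $C_k(\mc N)\coloneqq\lim_n\frac1n\log d_k(\mc N^{\otimes n})$.

The two noise models treated in \cite{KDWW19} are the qubit depolarizing channel $\mc D^p$, which applies each nontrivial Pauli operator with probability $p/3$, and the qubit erasure channel $\mc E^p$, which replaces its input by a flag $\ket e$ with probability $p$.

\begin{corollary}\label{cor:channel}
If $\sigma$ is the Choi state of $\mc N$, then $d_k(\mc N)=d_k(\sigma)$ for all $k\geq2$. Hence $C_2(\mc N)=E^u_{\max}(\sigma)$, and $C_k(\mc N)=C_3(\sigma)$ for $k\geq3$. In particular,
\begin{align}
C_2(\mc D^p)&=1-\log\!\Big(1+\sqrt{\tfrac{3p}{1-p}}\Big),&0\leq p&\leq\tfrac14,\label{eq:dep}\\
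C_2(\mc E^p)&=\tfrac12\log\frac{4-3p}{1+3p},&0\leq p&\leq\tfrac12.\label{eq:era}
\end{align}
\end{corollary}

Both expressions fall from one ebit at $p=0$ to zero at the point where the channel becomes antidegradable.

\textit{Discussion}---We have found that exact preparation separates the levels of the extendibility hierarchy in a very limited way. For pure targets heralded at Alice's side, all levels agree with LOCC. For the asymptotic cost of mixed targets there are two levels, and the lower one is given by a single-copy semidefinite program.

The main question left open is the value of $C_3$. We do not know whether \eqref{eq:lower3} is an equality, or whether $C_3$ is additive. It would also be interesting to know whether the factor $n$ in \eqref{eq:two} is needed. Finally, Berta \textit{et al.}~\cite{BBFS22} use a stronger notion of extendibility, in which no Bob can signal to the other parties taken together. Our proof of \eqref{eq:three} controls only the marginals in \eqref{eq:ext}, so the costs in that hierarchy may have more levels.

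\appendix

\section{Proof of Theorem~\ref{thm:pure}}\label{app:pure}

Suppose that \eqref{eq:major} holds. Add a product target state with probability $1-\sum_jp_j$, which does not change \eqref{eq:major}. By \cite{JP99}, these inequalities suffice for LOCC conversion of $\psi$ into the ensemble. By \cite{LP01}, the protocol can be taken to be a measurement by Alice followed by one-way communication and local operations. It is then $k$-extendible.

For the converse it suffices to treat $k=2$. Let $\mc M$ extend $\mc K$, and let $O$ act on Alice's output. By \eqref{eq:ext}, $\mc M^\dagger(O)$ equals $\mc K^\dagger(O)$ acting on $AB_1$, and also $\mc K^\dagger(O)$ acting on $AB_2$. It therefore acts on $A$ alone:
\begin{equation}\label{eq:nosignal}
\mc M^\dagger(O)=\mc A(O)\otimes I_{B_1B_2},\quad\mc K^\dagger(O)=\mc A(O)\otimes I_B,
\end{equation}
where the map $\mc A$ is positive and unital.

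Let $V$ be an isometric dilation of $\mc M$ with environment $E$, and put $V_j=\bra j_CV$. For a unit vector $x$, the vector $V_j\ket\psi_{AB_1}\ket x_{B_2}$ has marginal $p_j\phi^j$ on $A'B'_1$. This marginal has rank one, so the vector factorizes. The same holds with the Bobs exchanged. By linearity there are isometries $U_j,U'_j:B\to B'E$ such that
\begin{equation}\label{eq:factor}
\begin{split}
V_j\ket\psi_{AB_1}\ket x_{B_2}&=\sqrt{p_j}\,\ket{\phi^j}_{A'B'_1}(U_j\ket x)_{B'_2E},\\
V_j\ket\psi_{AB_2}\ket y_{B_1}&=\sqrt{p_j}\,\ket{\phi^j}_{A'B'_2}(U'_j\ket y)_{B'_1E}.
\end{split}
\end{equation}
For any pure state $\chi_{AB}$, operator $O$ on $A$, and vectors $\xi,\eta$ in $BE$, expansion in a basis of $A$ gives
\begin{multline}\label{eq:cross}
\bra\chi_{AB_2}\bra\eta_{B_1E}\,O\,\ket\chi_{AB_1}\ket\xi_{B_2E}\\
=\bra\eta\big(\Tr_A[O\chi]\otimes I_E\big)\ket\xi.
\end{multline}

Take Schmidt decompositions $\ket{\phi^j}=\sum_a\sqrt{q_{ja}}\ket{e_{ja}}\ket{f_{ja}}$ with $q_{ja}>0$. Define
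\begin{align*}
O_{ja}&=\op j_C\otimes\op{e_{ja}},\\
N_{ja}&=U_j'^\dagger\big(\op{f_{ja}}\otimes I_E\big)U_j.
\end{align*}
Evaluate $V^\dagger O_{ja}V$ between the two input vectors in \eqref{eq:factor}. Using \eqref{eq:nosignal}, and applying \eqref{eq:cross} at both input and output, we find
\begin{equation}\label{eq:steer}
\Tr_A[\mc A(O_{ja})\psi]=p_jq_{ja}N_{ja}.
\end{equation}
The left-hand side is positive semidefinite, and its trace is $\Tr[O_{ja}\mc K(\psi)]=p_jq_{ja}$. So each $N_{ja}$ is a density operator. The operator $\sum_aN_{ja}$ is thus positive semidefinite, and by its definition it is a product of contractions. Together with $\sum_{j,a}O_{ja}\leq I$, this gives
\begin{equation}
\sum_aN_{ja}\leq I_B,\qquad\psi_B\geq\sum_{j,a}p_jq_{ja}N_{ja}.
\end{equation}

Let $\Pi$ project onto eigenvectors of $\psi_B$ for its $r$ largest eigenvalues, with $\Pi=I$ if $r\geq|B|$. The numbers $c_{ja}=\Tr[\Pi N_{ja}]$ lie in $[0,1]$ and satisfy $\sum_ac_{ja}\leq r$. Hence $\sum_aq_{ja}c_{ja}\leq1-T_r(\phi^j)$, and
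\begin{equation*}
T_r(\psi)\geq\sum_{j,a}p_jq_{ja}(1-c_{ja})\geq\sum_jp_jT_r(\phi^j).
\end{equation*}
This is \eqref{eq:major}.\done

\section{Assembling an extendible channel}\label{app:glue}

Recall that $X\in\sD(\alpha,\beta)$ if and only if $X=\sqrt\alpha K\sqrt\beta$ for some $K$ with operator norm $\|K\|\leq1$. The following facts are immediate from one description or the other.
\begin{enumerate}
\item[(a)] The set $\sD(\alpha,\beta)$ is convex and invariant under phases. It grows with $\alpha$ and $\beta$, and $\sD(c\alpha,c\beta)=c\,\sD(\alpha,\beta)$ for $c>0$.
\item[(b)] A completely positive map $\mc M$ sends $\sD(\alpha,\beta)$ into $\sD(\mc M(\alpha),\mc M(\beta))$.
\item[(c)] If $X\in\sD(\alpha,\beta)$ and $X'\in\sD(\alpha',\beta')$, then $X\otimes X'\in\sD(\alpha\otimes\alpha',\beta\otimes\beta')$.
\item[(d)] If these two operators act on the same space, then $|\Tr[X'^\dagger X]|^2\leq\Tr[\alpha'\alpha]\Tr[\beta'\beta]$, by the Cauchy--Schwarz inequality.
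\end{enumerate}

For a target state $\sigma_{AB}$, put $\kappa=\sigma_A\otimes\pi_B$. The next lemma gives the upper bounds in both cost theorems.

\begin{lemma}\label{lem:glue}
Let $d\geq k\geq2$ and $0<b\leq1/k$. Let $\nu_{AB}$ be a state with $\nu_A=\sigma_A$ and $b\nu\geq\sigma/d^2$, and put $\tau=b\nu+(1-b)\kappa$. Suppose that on $AB_1\cdots B_k$ there are states $\omega^1,\dots,\omega^k$ and operators $X^{ij}$ and $Y^{ijl}$, for $i<j$ and $l\notin\{i,j\}$, such that
\begin{align*}
[\omega^i]_h&=\sigma\ \text{ if }h=i,&&\text{and }\tau\text{ otherwise},\\
[X^{ij}]_h&=\sigma\ \text{ if }h\in\{i,j\},&&\text{and }\tau\text{ otherwise},\\
[Y^{ijl}]_h&=\sigma-\tau\ \text{ if }h=l,&&\text{and }0\text{ otherwise}.
\end{align*}
Suppose also that $X^{ij}\in x\,\sD(\omega^i,\omega^j)$ and $Y^{ijl}\in y\,\sD(\omega^i,\omega^j)$, where $x,y\geq0$ satisfy
\begin{equation}\label{eq:dominance}
\frac xd+\frac{2(k-2)y}{d^2}\leq\frac1{k-1}.
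\end{equation}
Then $d_k(\sigma)\leq d$.
\end{lemma}

\textit{Proof.} The input space of the extension is $\mc H=(\mathbb C^d)^{\otimes(k+1)}$. Let $\Phi_i$ be the projection $\Phi^d$ on Alice and Bob $i$, tensored with the identity. Put $t=1/d^2$ and
\begin{equation*}
Z_i=\frac{\Phi_i-tI}{1-t}.
\end{equation*}
For $i\neq j$ we have $\Phi_i\Phi_j\Phi_i=t\Phi_i$. For distinct $i,j,l$ it follows that
\begin{equation}\label{eq:algebra}
\begin{gathered}
Z_i\Phi_i=\Phi_i,\qquad\Phi_iZ_j\Phi_i=0,\qquad\|\Phi_i\Phi_j\|=1/d,\\
\|\Phi_iZ_l\Phi_j\|\leq\frac{t+t/d}{1-t}\leq2t.
\end{gathered}
\end{equation}
We will construct an operator $\Omega\geq0$ on the output space tensored with $\mc H$, whose marginals on the output side are
\begin{equation}\label{eq:goal}
[\Omega]_h=\tau\otimes I+(\sigma-\tau)\otimes Z_h\qquad(h=1,\dots,k).
\end{equation}
This suffices. The map $\mc M(W)=\Tr_{\mc H}[\Omega(I\otimes W^T)]$ is completely positive. Since $Z_h^T=Z_h$, it satisfies
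\begin{equation*}
[\mc M(W)]_h=\Tr[W]\,\tau+\Tr[Z_hW]\,(\sigma-\tau).
\end{equation*}
So $\mc M$ preserves the trace, and the right-hand side is $\mc K([W]_h)$ for a channel $\mc K$ that does not depend on $h$. This channel maps $\Phi^d$ to $\sigma$.

Let $\Phi_0$ project onto the common kernel of $\Phi_1,\dots,\Phi_k$. Consider the map
\begin{equation*}
J:\bigoplus_{i=0}^k\operatorname{ran}\Phi_i\to\mc H,\qquad(v_i)_i\mapsto\sum_iv_i.
\end{equation*}
It is surjective by the choice of $\Phi_0$. It is injective because $\|J^\dagger J-I\|\leq(k-1)/d<1$. An operator $\Omega$ is therefore determined by its blocks $\Omega_{ij}=\Phi_i\Omega\Phi_j$. These blocks may be prescribed freely, and $\Omega\geq0$ exactly when the block matrix $(\Omega_{ij})$ is positive semidefinite.

Put $\zeta=b\nu-t\sigma\geq0$. Let $\zeta^h$ denote $\zeta$ on $AB_h$, with every other Bob in the state $\pi$. Define
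\begin{equation*}
\omega^0=\frac{\sum_h\zeta^h+\big(1-kb+(k-1)t\big)\,\sigma_A\otimes\pi^{\otimes k}}{1-t}.
\end{equation*}
Then $\omega^0\geq0$. Since $\zeta_A=(b-t)\sigma_A$, all of its marginals equal $(\tau-t\sigma)/(1-t)$. Now prescribe
\begin{align*}
\Omega_{ii}&=\omega^i\otimes\Phi_i\qquad(0\leq i\leq k),\\
\Omega_{0j}&=0\qquad(1\leq j\leq k),\\
\Omega_{ij}&=X^{ij}\otimes\Phi_i\Phi_j+\sum_{l\neq i,j}Y^{ijl}\otimes\Phi_iZ_l\Phi_j,
\end{align*}
where $1\leq i<j\leq k$ in the last line. The remaining blocks are $\Omega_{ji}=\Omega_{ij}^\dagger$.

We check \eqref{eq:goal} block by block. For $i,j\geq1$ it follows from \eqref{eq:algebra} and the assumed marginals. For blocks with an index $0$ it follows from $\Phi_0Z_h=-t\Phi_0/(1-t)$ and the marginals of $\omega^0$.

Finally, (a), (c), \eqref{eq:algebra}, and \eqref{eq:dominance} give
\begin{equation*}
\begin{pmatrix}\Omega_{ii}/(k-1)&\Omega_{ij}\\\Omega_{ji}&\Omega_{jj}/(k-1)\end{pmatrix}\geq0\qquad(1\leq i<j\leq k).
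\end{equation*}
The full block matrix is the sum of these matrices and of $\Omega_{00}$, each placed in its own rows and columns. Hence $\Omega\geq0$.\done

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Write $\lambda=\lambda(\sigma)$. Taking traces in \eqref{eq:lambda} shows that $\lambda\geq1$.

\textit{Lower bound.} This follows from \cite{WWW24}; we include the short argument. The dual of \eqref{eq:lambda} is
\begin{equation*}
\lambda^{-2}=\inf\{\Tr[H\sigma]:H_{AB_1}\geq G_{AB_2}\geq0,\ \Tr[G\sigma]=1\}.
\end{equation*}
There is no duality gap, because $G=I$, $H=2I$ is strictly feasible.

Suppose that $\mc K(\Phi^d)=\sigma^{\otimes n}$, and let $\mc M$ extend $\mc K$. The state $\alpha=\mc M(\Phi^d\otimes\pi)$ has $[\alpha]_1=\sigma^{\otimes n}$ and $[\alpha]_2=\mc K(I/d^2)\geq\sigma^{\otimes n}/d^2$. For feasible $G$ and $H$, take the expectation of $H_{AB_1}^{\otimes n}\geq G_{AB_2}^{\otimes n}$ in $\alpha$. The result is $(\Tr[H\sigma])^n\geq d^{-2}$, so $d\geq\lambda^n$.

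\textit{Upper bound.} Let $F$ swap $B_1$ and $B_2$. Let $\sB(\sigma)$ be the union of the sets $\sD(\alpha,\beta)$ over all states on $AB_1B_2$ with $[\alpha]_1=[\beta]_2=\sigma$. This set is convex. It is invariant under $X\mapsto-X$ and under $X\mapsto FX^\dagger F$. By (c), if $X\in\sB(\sigma)$ then $X^{\otimes n}\in\sB(\sigma^{\otimes n})$.

\textit{Step 1: three single-copy operators.} Put
\begin{equation*}
X_0=\sigma_{AB_1}F=F\sigma_{AB_2}.
\end{equation*}
Its Hermitian part is the output of the virtual broadcasting map of \cite{PFBC24}. Either partial trace of $F$ is the identity, so $[X_0]_1=[X_0]_2=\sigma$. With $\alpha=\sigma_{AB_1}\otimes\pi_{B_2}$ we have $X_0=|B|\,\alpha F$ and $\alpha F\in\sD(\alpha,F\alpha F)$. Thus $X_0\in|B|\,\sB(\sigma)$.

Next let $\alpha$ be optimal in \eqref{eq:lambda}, and let $\ket u_{AB_1B_2E}$ purify it. Since $\sigma/\lambda^2\leq[\alpha]_2$, there is an operator $0\leq Q\leq I$ on $B_1E$ with
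\begin{equation*}
\Tr_{B_1E}[Q\op u]=\sigma/\lambda^2.
\end{equation*}
Put $\ket v=\lambda Q\ket u$ and $X_2=\lambda\Tr_E\ket u\bra v$. Then $[X_2]_2=\sigma$, and $X_2\in\lambda\,\sD(\alpha,\beta_0)$ for $\beta_0=\Tr_E\op v$. From $Q^2\leq Q$ we get $[\beta_0]_2\leq\sigma$. Adding $(\sigma-[\beta_0]_2)_{AB_2}\otimes\pi_{B_1}$ to $\beta_0$ shows that $X_2\in\lambda\,\sB(\sigma)$.

The third operator is $X_1=FX_2^\dagger F$. It lies in $\lambda\,\sB(\sigma)$ and has $[X_1]_1=\sigma$.

\textit{Step 2: both marginals on $n$ copies.} Let $N=n|B|$. For integers $i,j\geq0$ with $i+j\in\{N-1,N\}$, define
\begin{equation*}
W_{ij}=\frac{(N-i-j)X_0+iX_1+jX_2}{N}.
\end{equation*}
The weight of $X_0$ is at most $1/N$, so $W_{ij}\in(\lambda+1/n)\,\sB(\sigma)$. The marginals are
\begin{align*}
[W_{ij}]_1&=\sigma+\tfrac jN\big([X_2]_1-\sigma\big),\\
[W_{ij}]_2&=\sigma+\tfrac iN\big([X_1]_2-\sigma\big).
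\end{align*}
The first depends only on $j$, and the second only on $i$. Set
\begin{equation}\label{eq:telescope}
X=\sum_{\substack{i+j=N-1\\i,j\geq0}}W_{ij}^{\otimes n}-\sum_{\substack{i+j=N\\i,j\geq1}}W_{ij}^{\otimes n}.
\end{equation}
The index $j$ runs over $0,\dots,N-1$ in the first sum and over $1,\dots,N-1$ in the second. In $[X]_1$, everything therefore cancels except the term with $j=0$. The same holds for $i$ in $[X]_2$. Hence
\begin{equation}\label{eq:both}
[X]_1=[X]_2=\sigma^{\otimes n}.
\end{equation}
There are $2N-1$ terms in \eqref{eq:telescope}, and $(\lambda+1/n)^n\leq e\lambda^n$. So $X\in\gamma\,\sB(\sigma^{\otimes n})$ with $\gamma=(2N-1)e\lambda^n$.

\textit{Step 3: the channel.} Write $\rho=\sigma^{\otimes n}$, and let $A$, $B$, and $F$ now refer to $n$ copies. We have $X\in\gamma\,\sD(\alpha,\beta)$ for some states with $[\alpha]_1=[\beta]_2=\rho$. Replace $X$ by $(X+FX^\dagger F)/2$ and $\alpha$ by $(\alpha+F\beta F)/2$. This preserves \eqref{eq:both} and lets us take $\beta=F\alpha F$.

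Put $\nu=[\alpha]_2$, so that $\nu_A=\rho_A$. By (b), $\rho/\gamma\in\sD(\nu,\rho)$. The Schur complement of this block matrix gives $\nu\geq\rho/\gamma^2$.

Apply Lemma~\ref{lem:glue} to the target $\rho$ with $k=2$, $b=1/2$, $d=\lceil2\gamma\rceil$, and
\begin{equation*}
\omega^1=\tfrac12(\alpha+\rho_{AB_1}\otimes\pi_{B_2}),\quad\omega^2=F\omega^1F,\quad X^{12}=X.
\end{equation*}
The marginals are as required, and $b\nu\geq\rho/d^2$. There are no operators $Y^{ijl}$, and \eqref{eq:dominance} holds with $x=2\gamma$. We conclude that
\begin{equation*}
d_2(\sigma^{\otimes n})\leq\lceil2\gamma\rceil\leq4eN\lambda^n\leq11\,n\,|B|\,\lambda^n,
\end{equation*}
as claimed.\done

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

\textit{What a three-extendible protocol provides.} Suppose that $\mc K(\Phi^m)=\sigma$, where $\mc K$ has a covariant extension $\mc M$ to three Bobs. Define $\Phi_1,\Phi_2,\Phi_3$ on $(\mathbb C^m)^{\otimes4}$ as in Appendix~\ref{app:glue}. Put
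\begin{align*}
\alpha&=\mc M(\Phi_1/m^2),&R&=\mc M(\Phi_1\Phi_2),\\
\beta&=\mc M(\Phi_2/m^2),&S&=\mc M(m^2\Phi_1\Phi_3\Phi_2),
\end{align*}
and $\nu=\mc K(I/m^2)\geq\sigma/m^2$. By covariance, $\beta$ is $\alpha$ with $B_1$ and $B_2$ exchanged.

Tracing out Bob $h$ replaces a factor $\Phi_h$ by $I/m$. Together with \eqref{eq:ext}, this gives the three marginals of each operator:
\begin{equation}\label{eq:table}
\alpha:(\sigma,\nu,\nu),\qquad R:(\sigma,\sigma,\nu),\qquad S:(\sigma,\sigma,\sigma).
\end{equation}
In particular, $\alpha$, $R$, $S$, and $\nu$ all have marginal $\sigma_A$ on $A$. Since $\|\Phi_1\Phi_2\|=1/m$ and $\|\Phi_1\Phi_3\Phi_2\|\leq1/m^2$, property (b) yields
\begin{equation}\label{eq:RS}
R\in m\,\sD(\alpha,\beta),\qquad S\in m^2\,\sD(\alpha,\beta).
\end{equation}

\textit{From three Bobs to $k$.} The first inequality in \eqref{eq:three} holds because $k$-extendible channels are three-extendible. For the second, take $m=d_3(\sigma)$.

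Let $i,j\in\{1,\dots,k\}$ be distinct, and let $l\in\{0,1,\dots,k\}\setminus\{i,j\}$. For an operator $W$ on $AB_1B_2B_3$, define $W^{ijl}$ on $AB_1\cdots B_k$ by giving its three $B$ systems to Bobs $i$, $j$, and $l$, in that order, and giving $\pi$ to every other Bob. The value $l=0$ means that the third system is discarded. The map $W\mapsto W^{ijl}$ is a channel, and $\beta^{ijl}=\alpha^{jil}$. If $W$ is $\alpha$, $R$, or $S$, then $[W^{ijl}]_h=\kappa$ for $h\notin\{i,j,l\}$.

Put $w=1/(2k^2)$ and $b=(2k-3)w\leq1/k$. Let $\sigma^i$ denote $\sigma$ on $AB_i$, with $\pi$ for the other Bobs. Define
\begin{equation*}
\omega^i=w\sum_{j,l}\alpha^{ijl}+\big(1-(k-1)^2w\big)\sigma^i.
\end{equation*}
The sum includes $l=0$ and has $(k-1)^2$ terms. A given Bob $h\neq i$ occurs $k-1$ times as $j$ and $k-2$ times as $l$. Hence $[\omega^i]_i=\sigma$, and $[\omega^i]_h=b\nu+(1-b)\kappa=\tau$ for $h\neq i$.

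For $i<j$ and $l\notin\{0,i,j\}$, define
\begin{align*}
X^{ij}&=b\sum_{l\notin\{0,i,j\}}R^{ijl}+\big(1-(k-2)b\big)R^{ij0},\\
Y^{ijl}&=S^{ijl}-bR^{ijl}-(1-b)R^{ij0}.
\end{align*}
By \eqref{eq:table}, these operators have the marginals required in Lemma~\ref{lem:glue}.

We have $\omega^i\geq w\alpha^{ijl}$ and $\omega^j\geq w\beta^{ijl}$ for every allowed $l$, including $l=0$. So \eqref{eq:RS} implies
\begin{equation*}
R^{ijl}\in\frac mw\,\sD(\omega^i,\omega^j),\qquad S^{ijl}\in\frac{m^2}w\,\sD(\omega^i,\omega^j).
\end{equation*}
The operator $X^{ij}$ is a convex combination, so we may take $x=2k^2m$. Similarly we may take $y=4k^2m^2$. With $d=4k^3m$,
\begin{equation*}
\frac xd+\frac{2(k-2)y}{d^2}=\frac1{2k}+\frac{k-2}{2k^4}\leq\frac1{k-1},
\end{equation*}
and $b\nu\geq w\sigma/m^2\geq\sigma/d^2$. Lemma~\ref{lem:glue} now proves \eqref{eq:three}. Applying \eqref{eq:three} to $\sigma^{\otimes n}$ gives $C_k=C_3$.

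\textit{The lower bound.} The dual of the program \eqref{eq:mu} is
\begin{equation*}
\mu(\sigma)=\inf\tfrac12\Tr[(H+H')\sigma].
\end{equation*}
Here $H,H'\geq0$ and $G$ are operators on $AB$ that satisfy
\begin{equation*}
G_{AB_3}\in\sD(H_{AB_1},H'_{AB_2}),\qquad\operatorname{Re}\Tr[G^\dagger\sigma]=1.
\end{equation*}
There is no gap, because $G=I$, $H=H'=2I$ is strictly feasible.

Take $m=d_3(\sigma^{\otimes n})$, and form $\alpha$, $\beta$, and $S$ from an optimal protocol for $\sigma^{\otimes n}$. By (c), $G_{AB_3}^{\otimes n}\in\sD(H_{AB_1}^{\otimes n},H'^{\otimes n}_{AB_2})$. Pair this operator with $S/m^2$, and use (d), \eqref{eq:table}, and \eqref{eq:RS}:
\begin{equation*}
m^{-2}\,|\Tr[G^\dagger\sigma]|^n\leq\big(\Tr[H\sigma]\Tr[H'\sigma]\big)^{n/2}.
\end{equation*}
The left-hand side is at least $m^{-2}$. The right-hand side is at most $(\frac12\Tr[(H+H')\sigma])^n$. Thus $m^{-2}\leq\mu(\sigma)^n$, which proves \eqref{eq:lower3}.

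\textit{When the cost vanishes.} If $\sigma$ is three-extendible, then so is $\sigma^{\otimes n}$. Preparing it from nothing is a three-extendible channel, so $C_3(\sigma)=0$.

Conversely, suppose that $C_3(\sigma)=0$. Then $\mu(\sigma)\geq1$ by \eqref{eq:lower3}. The maximum in \eqref{eq:mu} is attained, by compactness. At the optimum, $\alpha+\beta-X-X^\dagger$ is positive semidefinite and has trace $2-2\mu(\sigma)\leq0$. It therefore vanishes, and $\mu(\sigma)=1$. The positive semidefinite block matrix that defines $\sD(\alpha,\beta)$ then annihilates every vector $(\xi,-\xi)$, which means that $\alpha=X=\beta$. By \eqref{eq:mu}, all three marginals of this state are $\sigma$.\done

\textit{Necessity of a factor growing with $k$.} The largest fidelity of a $k$-extendible state with $\Phi^d$ is $f_d=(k+d-1)/(kd)$, and it is attained by an isotropic state $\zeta\geq f_d\Phi^d$ \cite{JV13,KDWW19}. Let $\sigma$ be $\Phi^D$ with Bob's half erased with probability $2/3$, so that $d_3(\sigma)=1$. If a $k$-extendible channel maps $\Phi^d$ to $\sigma$, then it maps $\zeta$ to a $k$-extendible state that dominates $f_d\sigma$. Hence $f_d/3\leq f_D$. For large $D$ this forces $d_k(\sigma)\geq(k-1)/2$.

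\section{Proof of Corollary~\ref{cor:channel}}\label{app:channel}

A simulation of $\mc N$, applied to half of a maximally entangled state that Alice prepares locally, produces the Choi state $\sigma_{RB}$. So $d_k(\sigma)\leq d_k(\mc N)$.

Conversely, let $\mc K$ be $k$-extendible with $\mc K(\Phi^d)=\sigma_{RB}$. Precede $\mc K$ by a uniformly random operation $U\otimes\overline U$, where $U$ is a Weyl operator. This is a 1W-LOCC channel that fixes $\Phi^d$ and makes Alice's input maximally mixed. By \eqref{eq:nosignal}, Alice's output depends only on her own input. The marginal on $R$ is therefore $\sigma_R=\pi$ for every input state, both for the modified channel and for its extension $\mc M$. Define
\begin{equation*}
\widetilde{\mc M}(\xi_A\otimes Y)=|R|\,\Tr_R[\xi_R^T\,\mc M(Y)].
\end{equation*}
This map is completely positive, since it is $\mc M$ followed by contraction of $AR$ with a multiple of the maximally entangled vector. It preserves the trace because the marginal of $\mc M(Y)$ on $R$ is $\Tr[Y]\,\pi$. It satisfies \eqref{eq:ext} for the channel $\mc S(\xi\otimes Y)=|R|\Tr_R[\xi^T\mc K(Y)]$, and $\mc S(\xi\otimes\Phi^d)=\mc N(\xi)$. Thus $d_k(\mc N)=d_k(\sigma)$. It remains to evaluate $\lambda$ for the two examples.

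\textit{Depolarizing channel.} The Choi state is isotropic with fidelity $1-p$. Let $\ket u$ purify a state $\alpha$ with $[\alpha]_1=\sigma$. Since $\|\Phi_2\Phi_1\|=1/2$ and $\|\Phi_2(I-\Phi_1)\|=\sqrt3/2$,
\begin{equation*}
\|\Phi_2\ket u\|\leq\tfrac12\big(\sqrt{1-p}+\sqrt{3p}\big)\eqqcolon g.
\end{equation*}
So $[\alpha]_2\geq s\sigma$ requires $s\leq g^2/(1-p)$.

Equality is attained by the asymmetric cloning state \cite{Cer00}
\begin{equation*}
\ket u=a\ket{\Phi^2}_{AB_1}\ket{\Phi^2}_{B_2E}+c\ket{\Phi^2}_{AB_2}\ket{\Phi^2}_{B_1E},
\end{equation*}
with $c=2\sqrt{p/3}$ and $a=\sqrt{1-p}-c/2$. Its marginals are isotropic, with fidelities $1-p$ and $g^2$. For $p\leq1/4$ we have $g^2\leq1-p$, so the second marginal dominates $g^2\sigma/(1-p)$. Hence $\lambda=\sqrt{1-p}/g$, which is \eqref{eq:dep}.

\textit{Erasure channel.} Put $q=1-p$, so that $\sigma=q\Phi^2+p\,\pi\otimes\op e$, where $\pi$ is now the maximally mixed qubit state. Let $G=4\Phi^2+I\otimes\op e$. In any state $\alpha$ with $[\alpha]_1=\sigma$, test whether $B_1$ is erased. If it is not, then $A$ is maximally mixed and uncorrelated with $B_2$, so $G_{AB_2}$ has expectation one. If it is, the expectation is at most four. Hence $\Tr[G[\alpha]_2]\leq q+4p$, while $\Tr[G\sigma]=4q+p$. This gives
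\begin{equation*}
\lambda^{-2}\leq s\coloneqq\frac{q+4p}{4q+p}.
\end{equation*}
For $p\leq1/2$ the number $a=ps/q$ lies in $[0,1]$. The state
\begin{multline*}
\alpha=q\,\Phi^2_{AB_1}\otimes\big(a\op e+(1-a)\pi\big)_{B_2}\\
+p\,\op e_{B_1}\otimes\Phi^2_{AB_2}
\end{multline*}
has $[\alpha]_1=\sigma$. Using $\pi\otimes\pi\geq\Phi^2/4$, we get
\begin{equation*}
[\alpha]_2\geq\Big(p+\frac{q-ps}4\Big)\Phi^2+ps\,\pi\otimes\op e=s\sigma.
\end{equation*}
Thus $\lambda^{-2}=s$, which is \eqref{eq:era}.\done

\end{document}
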